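\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title[Identification of Surfaces by Degenerate Forcing]{Identification of Riemannian Surfaces by Degenerate Forcing in Fluid Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Navier-Stokes system, with positive viscosity and Lions boundary condition, on a compact oriented surface whose topology and smooth metric are unknown. The system is forced in two directions and observed in the same two. One direction is the first Dirichlet mode, or a simple mode if the surface is closed; the other is arbitrary. The steady flow of the mode is assumed to satisfy a twist condition, which holds automatically in negative Euler characteristic and generically otherwise. We prove that two surfaces with the same input-output map, both closed or both with boundary, cover one Riemannian orbifold after constant rescaling. Coverings cannot be excluded in general, but for discs, spheres and plane domains we obtain an isometry. Under the same assumptions, coverings are the only obstruction to local solid controllability in finite-dimensional projections of the vorticity.
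\end{abstract}
\maketitle

\section{Introduction}\label{intro}

We are concerned with the Navier-Stokes (NS) system
\begin{equation}\label{ns}
\partial u/\partial t+\nabla_uu+\nabla p=\nu\Delta u+v_1(t)F^1(x)+v_2(t)F^2(x),
\quad \operatorname{div}u=0,
\end{equation}
with $\nu>0$, on a compact oriented Riemannian surface $M$. On the boundary, if there is one, the Lions condition is imposed.

Agrachev and Sarychev \cite{AS06,AS} showed that the nonlinear term allows a few forced modes to control all the others; see also \cite{Rod,Shi}. In \cite{AS} they treated the torus, the rectangle, the round sphere and generic discs. They stressed that the surface enters the equation only through its Laplacian, which acts as the inertia tensor of an infinite-dimensional rigid body, and asked under what conditions such a system is controllable. Much stronger controllability theorems for Euclidean domains and tori have appeared since, for example \cite{LLWZ,Loc}.

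Here we ask how much of the geometry is visible in a few modes. The fluid starts from rest, and we record the two components of its vorticity along the vorticities $\varphi,f$ of $F^1,F^2$. The resulting map from pairs of functions of time to pairs of functions of time is the \emph{response}. The topology, the metric, the viscosity and the shapes of the forces are all unknown.

We take for $\varphi$ the first Dirichlet eigenfunction or, if $M$ is closed, any eigenfunction with a simple nonzero eigenvalue. The function $f$ need only be independent of $\varphi$. We assume that $\varphi$ is \emph{twisting}, a condition on a single streamline of its steady flow (Definition~\ref{deftw}). It is no restriction when $\chi(M)<0$, and holds for an open dense set of metrics on any surface (Proposition~\ref{twist}). Under these assumptions we prove the following.

\begin{itemize}
\item Two surfaces with the same response, both closed or both with boundary, are finite coverings of one Riemannian orbifold once each metric is divided by its viscosity (Theorem~\ref{main}). Only one of the two modes has to be twisting. Different coverings can indeed have the same response (Example~\ref{cov}).
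\item If both surfaces are simply connected, or both are plane domains, then they are isometric and the viscosities coincide (Corollary~\ref{iso}). In particular every smooth bounded plane domain with at least two holes is determined, among all smooth bounded plane domains, by its response.
\item The system is locally solidly controllable at rest, in all finite-dimensional projections of the vorticity and for \emph{every} second direction $f$, if and only if the flow of $\varphi$ is not lifted through a nontrivial covering (Theorem~\ref{control}).
\end{itemize}
The metrics are only assumed to be $C^\infty$.

The closest inverse result we know of is due to Kian, Oksanen and Zhao \cite{KOZ}. They recover a manifold of any dimension from the no-slip NS system, using all small forces supported in an open set and observing the velocity on that set. Their proof linearizes at rest. For the heat equation a single source suffices \cite{HLYZ}, but its values span an infinite-dimensional space, and the solution is again observed on an open set. Chen and Wang \cite{CW} reconstruct a Euclidean drum from the nonlinear interactions of its normal modes. We have two scalar inputs and two scalar outputs. If $f$ is a mode as well, linearization at rest reveals two decay rates and no other geometric information, so the geometry has to come from the nonlinear term. The use of nonlinearity as a source of information in geometric inverse problems goes back to \cite{KLU}.

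Our proof linearizes along the steady flow of $\varphi$, taken with a variable amplitude. As in the realization theory of bilinear systems \cite{DIR}, equal responses yield an operator intertwining the two Laplacians and the two flows (Section~\ref{linear}). An operator which intertwines only the Laplacians need not come from an isometry \cite{Su}, although it does if it is an order isomorphism \cite{ABE}. Ours is not known to be positive or invertible. The core of the paper is a rigidity theorem for such operators (Theorem~\ref{rigid}). Differential rotation of the streamlines forces the operator to be local near some of them (Section~\ref{local}). Locality is then spread over the surface by waves, as in the boundary control method \cite{BK,KKL}. This produces a partition into equidistant finite sets (Section~\ref{global}). The relation between such partitions and orbifold coverings is known \cite{La}; we prove directly the case we need.

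We do not treat the ideal fluid, the no-slip condition, or stability of the reconstruction.

\section{NS system on a surface with two forced and observed directions. Definitions and problem setting}\label{dset}

\subsection{The system and its response}
A \emph{surface} is a compact connected oriented $2$-dimensional $C^\infty$ Riemannian manifold $(M,g)$ with smooth, possibly empty, boundary. Its area form is $\sigma$. Let $A=-\Delta$ on $L_2(M)$, with Dirichlet condition if $\partial M\neq\emptyset$. Put $H=(\ker A)^\perp$; this is all of $L_2(M)$ unless $M$ is closed.

For $w\in H$ let $u_w$ be the vector field defined by $\sigma(u_w,\cdot)=d(A^{-1}w)$. It is divergence free, tangent to $\partial M$, and has vorticity $w$. Every divergence free field tangent to $\partial M$ with vorticity $w$ equals $u_w+\eta$, where $\eta$ belongs to the finite-dimensional space $\mathfrak h$ of harmonic fields tangent to $\partial M$.

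As in \cite{AS}, the operator $\Delta$ in (\ref{ns}) is the Hodge Laplacian. The Lions condition means that $u$ is tangent to $\partial M$ and its vorticity vanishes there.

\begin{definition}[principal mode]
A principal mode is a real eigenfunction $\varphi$, with $A\varphi=\lambda\varphi$, $\lambda>0$ and $\|\varphi\|=1$, which is positive in the interior if $\partial M\neq\emptyset$, and whose eigenvalue is simple if $\partial M=\emptyset$. $\Box$
\end{definition}

In both cases $\lambda$ is simple. Fix a principal mode $\varphi$ and a real $f\in H\setminus\R\varphi$, and take $F^1=u_\varphi$, $F^2=u_f$. In terms of $q=(w,\eta)\in\HH=H\oplus\mathfrak h$, the system (\ref{ns}) started from rest reads
\begin{equation}\label{sys}
\dot q+\nu Aq+B(q,q)=v_1(t)\varphi+v_2(t)f,\qquad q(0)=0 .
\end{equation}
Here $A=0$ on $\mathfrak h$, and $B$ is symmetric and bilinear. The $H$-component of $B(q,q)$ is the derivative of $w$ along $u=u_w+\eta$, and its $\mathfrak h$-component is the orthogonal projection of $\nabla_uu$.

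The map $B$ is bounded from $D(A^{1/2})\times D(A^{1/2})$ to $\HH$. Fix $t_0>0$. By the implicit function theorem, the solution $q\in L_2(0,t_0;D(A))\cap H^1(0,t_0;\HH)$ depends analytically on small $v\in L_\infty(0,t_0;\R^2)$.

\begin{definition}[response]
The response of $(M,g,\nu,\varphi,f)$ is the germ at $v=0$ of the map
$v\mapsto\bigl(\langle w(\cdot),\varphi\rangle,\langle w(\cdot),f\rangle\bigr)\in C([0,t_0];\R^2)$. $\Box$
\end{definition}

\subsection{Streamlines and twist}
Put $X=u_\varphi$. This field is tangent to the level sets of $\varphi$, and $|X|=|\nabla\varphi|/\lambda$. Let $\Phi_t$ be its flow, and let $U_tu=u\circ\Phi_t$ be the corresponding unitary group. Nonconstant orbits of $X$ are called \emph{streamlines}. A function is \emph{invariant} if it is fixed by all $U_t$.

The $1$-form dual to $\nabla_XX$ is $\varphi\,d\varphi/\lambda+\frac12d|X|^2$, which is exact. Hence $B(\varphi,\varphi)=0$.

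Let $M_0$ be the union of the closed streamlines in the interior. It is open and has full measure. Indeed, $\Delta\varphi$, and hence $\varphi$, vanishes almost everywhere on the critical set, so this set is null. By Sard's theorem almost every point then lies on a regular level. On $M_0$ we have the smooth invariant functions
\[
\ell(x)=\text{period of the streamline through }x,\qquad
r(x)=\frac1{\ell(x)}\int_0^{\ell(x)}|\nabla\log\ell|^2(\Phi_tx)\,dt .
\]

\begin{definition}[twist]\label{deftw}
A streamline in $M_0$ is twisting if $dr\neq0$ on it and the speed $|X|$ is not constant along it. The eigenfunction $\varphi$ is twisting if it has a twisting streamline. $\Box$
\end{definition}

\subsection{Coverings}
Let $N$ be a surface or a disjoint union of two surfaces, carrying a vector field $X$.

\begin{definition}[quotient]\label{defq}
A quotient of $(N,X)$ is an equivalence relation on the interior of $N$, with finite classes, which has the following property. For each class $\{x_1,\dots,x_p\}$ there are disjoint geodesic balls $B_i$ centered at $x_i$ and finitely many isometries $B_i\to B_j$, preserving the centers and $X$, such that the class of each $z\in\bigcup B_i$ consists of the images of $z$ under these isometries.

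The mode $\varphi$ is primitive if equality is the only quotient of $(M,u_\varphi)$. $\Box$
\end{definition}

The space $Q$ of classes is locally a ball modulo a finite group of isometries, that is, a Riemannian orbifold. If every class meets a component $M$ of $N$, then the interior of $M$ is an orbifold covering of $Q$. Its \emph{degree} is the number of points of $M$ in a generic class.

The germs of the isometries in Definition~\ref{defq} form a surface. The source and target maps make it a finite \emph{unbranched} Riemannian covering of the interior of $N$ in two ways. Note also that a local isometry preserving $X=u_\varphi$ preserves its vorticity $\varphi$ up to sign.

\subsection{Problem setting}
Let $\mathcal L\subset H$ be finite-dimensional, and let $\Pi^{\mathcal L}$ be the orthogonal projection onto it. Following \cite{AS}, we say that a continuous map covers a set \emph{solidly} if the set lies in the image of every sufficiently $C^0$-close continuous map. We call (\ref{sys}) \emph{locally solidly controllable in projection on} $\mathcal L$ if, for all $t_0,\eps>0$, the map $v\mapsto\Pi^{\mathcal L}w(t_0)$, restricted to some compact set of controls of norm less than $\eps$, covers solidly a neighborhood of $0$ in $\mathcal L$.

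We address two questions.
\begin{itemize}
\item How are two surfaces with the same response related?
\item When is (\ref{sys}) locally solidly controllable in all projections, whatever the second direction $f$?
\end{itemize}

\section{Existence of twisting streamlines}\label{sectw}

We shall use the following observation twice. For $c>0$, the compact set $\{|\nabla\varphi|\geq c\}$ is covered by finitely many flow boxes, in each of which a level set is at most one arc. Consequently:
\begin{itemize}
\item[($*$)] the closed streamlines which lie in one level set of $|\varphi|$, and along which $|\nabla\varphi|\geq c$, are bounded in number and in length, uniformly in the level.
\end{itemize}

\begin{proposition}\label{twist}
Let $\varphi$ be a principal mode, or any nonconstant eigenfunction on a closed surface.

i) If some streamline is not closed, then $\varphi$ is twisting.

ii) If $\chi(M)<0$, then some streamline is not closed.

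iii) If $\partial M\ne\emptyset$, the principal mode is twisting for a $C^\infty$-open and dense set of metrics. If $M$ is closed, the same holds for the $j$-th nonconstant mode, among the metrics for which its eigenvalue is simple. $\Box$
\end{proposition}

The last set of metrics is itself open and dense \cite{Uh}.

\begin{proof}
Consider a family of closed streamlines $\gamma_c\subset\{\varphi=c\}$, and put $\Psi(c)=\oint_{\gamma_c}|\nabla\varphi|\,ds$. Since $dt=\lambda\,ds/|\nabla\varphi|$ along a streamline,
\begin{equation}\label{rform}
r=\lambda\Psi\,\ell'(c)^2/\ell^3 ,
\end{equation}
and the area swept by the family is $\lambda^{-1}\int\ell\,dc$.

i) Boundary circles are closed streamlines by Hopf's lemma, so the given streamline is interior. Take a short transversal to it, parameterized by $c=\varphi$. It meets $M_0$ in a proper open dense subset. Choose an interval of this subset with an endpoint outside $M_0$, at a level $c_1$.

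As $c\to c_1$ within this interval, $\ell\to\infty$, since otherwise the endpoint would be periodic. A flow box at the endpoint shows that $\Psi$ and $\max_{\gamma_c}|X|$ stay away from zero. By ($*$), the speed is not constant on $\gamma_c$ for $c$ near $c_1$.

If $r$ were constant for these $c$, then by (\ref{rform}) the function $\ell^{-1/2}$ would be Lipschitz. This gives $\ell\geq\mathrm{const}\,(c-c_1)^{-2}$, and the area would be infinite. Hence some $\gamma_c$ is twisting.

ii) Suppose all streamlines are closed, so that none of them tends to a critical point. A critical point with $\varphi=0$ would be an isolated crossing of nodal arcs \cite{Ch}, and is therefore excluded.

At a critical point with, say, $\varphi>0$ we have $\Delta\varphi<0$. The Morse lemma with a parameter gives coordinates in which $\varphi=h(x)-y^2$. Suppose that $h'(x_1)=0$, and that $h'\neq0$ and $h>h(x_1)$ on an interval ending at $x_1$. Then $y=(h(x)-h(x_1))^{1/2}$ is part of a streamline tending to a critical point, which is impossible. So the critical set of $h$ is a point or an interval, and $h$ decreases away from it.

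Thus the critical set of $\varphi$ is a finite disjoint union of points, arcs and circles, each of which is a strict local extremum set. Around such a set $C$, at level $c$, consider the components of $\{|\varphi-c|\leq\delta\}$ containing it. For small $\delta$ they are compact surfaces which deformation retract onto one another and have intersection $C$. By continuity of \v Cech cohomology, their Euler characteristic is $\chi(C)\geq0$. The rest of $M$ carries a nonvanishing field tangent to its boundary, so it has characteristic zero. Hence $\chi(M)\geq0$.

iii) Simple eigenfunctions depend continuously on the metric, and a twisting streamline persists under small perturbations. This proves openness.

For density, let $\tilde\varphi$ be a small perturbation of $\varphi$, equal to it outside a small neighborhood of a positive maximum. It is an eigenfunction, with eigenvalue $\lambda$, of the metric $\tilde g$ which equals $-(\Delta\tilde\varphi/\lambda\tilde\varphi)g$ in that neighborhood and $g$ elsewhere. We may therefore assume that $\varphi$ has a nondegenerate local maximum, of value $c_0>0$, whose Hessian is not a multiple of $g$. The speed is then nonconstant on all small surrounding streamlines.

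For these streamlines $\ell$ is smooth up to $c_0$, and $\Psi(c_0)=0$. By (\ref{rform}) it suffices to achieve $\ell'(c_0)\neq0$. Near the maximum replace $\varphi$ by $F(\varphi)$, where $F(c)=c+\eps(c-c_0)^2$ near $c_0$, and change the metric as above. The divergence theorem gives $\Psi'=-c\ell$, and conformal invariance gives $\tilde\Psi(F(c))=F'(c)\Psi(c)$. Differentiating twice, we find $\tilde\ell'(c_0)=\ell'(c_0)+2\eps\ell(c_0)$. This is nonzero for arbitrarily small $\eps$.
\end{proof}

\section{Linearization along a principal mode}\label{linear}

Take $v_1=\dot\theta+\nu\lambda\theta$ with $\theta(0)=0$, and $v_2=0$. The solution of (\ref{sys}) is $\theta(t)\varphi$. Its derivative in the direction of $v_2$ solves the bilinear system
\begin{equation}\label{bil}
\dot z+\nu Az+\theta(t)Dz=v_2(t)f,\qquad D=2B(\varphi,\cdot).
\end{equation}
Let $V_\theta(t,s)$ be the evolution operator of the homogeneous equation, and let $P_\alpha$ be the spectral projections of $\nu A$.

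For $z\in H$, the $H$-component of $Dz$ is $Xz+u_z\varphi=X(z-\lambda A^{-1}z)$. Hence
\begin{equation}\label{PDP}
P_\alpha DP_\beta=(1-\nu\lambda/\beta)\,P_\alpha XP_\beta,\qquad\alpha,\beta>0 .
\end{equation}
Call the vectors
\[
P_{\alpha_n}XP_{\alpha_{n-1}}X\cdots XP_{\alpha_0}f,\qquad n\geq0,\quad\alpha_j>0,
\]
\emph{words}, and let $\mathcal R$ be their closed span.

\begin{lem}\label{moments}
Fix $p\in\HH$ and an interval $(a,t)$. The scalar products of $p$ with all words are determined by $\nu\lambda$ and the values $\langle V_\theta(t,s)f,p\rangle$, for $s\in(a,t)$ and small $\theta\in C_c^\infty(a,t)$. If these values vanish, then $p\perp\mathcal R$. $\Box$
\end{lem}

\begin{proof}
We have $\|De^{-\tau\nu A}\|\leq C\tau^{-1/2}$ for bounded $\tau$, so the iterated Duhamel series converges. Its term of degree $n$ in $\theta$ is
\[
(-1)^n\int_{s<s_1<\dots<s_n<t}\theta(s_1)\cdots\theta(s_n)\,
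\Gamma_n(s_1-s,s_2-s_1,\dots,t-s_n)\,ds_1\cdots ds_n,
\]
where $\Gamma_n(\tau_0,\dots,\tau_n)=\langle e^{-\tau_n\nu A}D\cdots De^{-\tau_0\nu A}f,p\rangle$.

Polarization in $\theta$ determines $\Gamma_n$ on an open set, and analyticity determines it for all $\tau_j>0$. Uniqueness of Dirichlet series, applied in one variable after another, gives the numbers $\langle P_{\alpha_n}D\cdots DP_{\alpha_0}f,p\rangle$. Keep those with all $\alpha_j>0$.

If none of $\alpha_0,\dots,\alpha_{n-1}$ equals $\nu\lambda$, divide by the factors in (\ref{PDP}). Otherwise the word is zero, because $\lambda$ is simple and $X\varphi=0$.
\end{proof}

In the next statement primes refer to a second system.

\begin{proposition}\label{inter}
If two systems have the same response, then $\nu\lambda=\nu'\lambda'$. Moreover there is a real operator $T:L_2(M)\to L_2(M')$, isometric on $\mathcal R$ and zero on $\mathcal R^\perp$, such that
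\[
Tf=f',\qquad TP_\alpha=P'_\alpha T,\qquad TU_t=U_t'T .
\]
If the two systems coincide, $T$ is the orthogonal projection onto $\mathcal R$. $\Box$
\end{proposition}

\begin{proof}
For $v_2=0$ the first output is $\theta$, which determines $\nu\lambda$. By (\ref{bil}), the derivative of the second output with respect to $v_2$ determines $\langle V_\theta(t,s)f,f\rangle$. Lemma~\ref{moments} then gives the product of $f$ with every word.

Since $X$ is skew-symmetric, the product of two words is either zero or, up to sign, the product of $f$ with a longer word. So the two systems have the same Gram matrix of words. Let $T$ send each word to the corresponding primed word, and put $T=0$ on $\mathcal R^\perp$. Then $Tf=f'$ and $TP_\alpha=P_\alpha'T$.

If $u$ is a word, so is each $P_\alpha Xu$ with $\alpha>0$. As $Xu\in H$, we get $Xu\in\mathcal R$ and $TXu=X'Tu$. If $u$ is an eigenfunction in $\mathcal R^\perp$, then $Xu\in\mathcal R^\perp$ by skew-symmetry, and both sides vanish. By continuity $TX=X'T$ on $D(A^{1/2})$. This space is preserved by $U_t$, and on it the derivative of $U'_{-t}TU_t$ is zero.
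\end{proof}

\section{Operators commuting with the Laplacian and a steady flow: local analysis}\label{local}

In this section and the next, $N$ is either a surface $M$ or a disjoint union $M\sqcup M'$ of two surfaces, both closed or both with boundary. We fix a real $\varphi$ on $N$ with $A\varphi=\lambda\varphi$, $\lambda>0$. It is nonzero on each component, and positive in the interior if there is a boundary. Normalization and simplicity are not required. The objects $X,U_t,N_0,\ell,r$ are defined as before. Let $\mathcal F$ be the span of $\ker A$ and of the restrictions of $\varphi$ to the components.

\begin{thm}[rigidity]\label{rigid}
Let $\varphi$ be twisting on $M$. Let $S$ be a bounded real self-adjoint operator on $L_2(N)$ commuting with the spectral projections of $A$ and with all $U_t$. If $N=M\sqcup M'$, assume that $Su'$ is not zero on $M$ for some eigenfunction $u'$ supported in $M'$, with eigenvalue other than $0$ and $\lambda$.

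Then there are a quotient of $(N,X)$, each class of which meets each component, and a self-adjoint operator $S_0$ vanishing on $\mathcal F^\perp$, with the following property. The operator $S-S_0$ commutes with multiplication by every continuous function which is compactly supported in the interior and constant on the classes. $\Box$
\end{thm}

We complexify all spaces. The operator $S$ acts continuously on $\bigcap_mD(A^m)$, so it maps test functions to smooth functions. It preserves the space of invariant functions and its orthogonal complement $\K$. The latter consists of the functions with zero time average on almost every streamline. For an invariant open set $O$ put $\K(O)=\K\cap L_2(O)$.

\subsection{Differential rotation}

\begin{lem}\label{shear}
On $\K$ the operator $S$ commutes with multiplication by $h(r)$, for every bounded Borel function $h$. $\Box$
\end{lem}

\begin{proof}
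Near a closed streamline the flow has the form $(c,\vartheta)\mapsto(c,\vartheta+t/\ell(c))$, with $\vartheta\in\R/\Z$. So for smooth $u$, uniformly on a compact invariant set $C\subset N_0$,
\[
\nabla U_tu=-t\,(U_tXu)\,\nabla\log\ell+O(1).
\]
As the flow preserves area, it follows that
\begin{equation}\label{growth}
\lim_{L\to\infty}\frac1L\int_L^{2L}t^{-2}\int_C|\nabla U_tu|^2\,\sigma\,dt=\int_Cr\,|Xu|^2\sigma .
\end{equation}

Let $W=e^{isS}$ with $s\in\R$, and let $u\in C_c^\infty(N_0)$. Then $\|\nabla U_tWu\|=\|\nabla U_tu\|$ and $XWu=WXu$. Apply (\ref{growth}) to $u$ and $Wu$, and let $C$ exhaust $N_0$. For $v=Xu$ we obtain
\[
\int r|Wv|^2\sigma\leq\int r|v|^2\sigma .
\]
Such $v$ fill $\K\cap C_c^\infty(N_0)$. This is a core of the closed form $\int r|v|^2\sigma$ on $\K$: cut off by invariant functions, smooth, and subtract the time averages.

The inequality therefore holds on the form domain. It holds for $W^{-1}$ too, so $W$ preserves the form. Hence $W$ commutes with the associated operator, which is multiplication by $r$ on $\K$, and with its bounded functions. Differentiate at $s=0$.
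\end{proof}

\begin{lem}\label{affine}
Let $z$ be a distribution on an annulus of twisting streamlines. If $z$ and $\Delta z$ are invariant, then $z=a+b\varphi$ with constant $a,b$. $\Box$
\end{lem}

\begin{proof}
We have $z=F(\varphi)$ and $0=X\Delta z=F''(\varphi)\,X|\nabla\varphi|^2$. Each streamline contains a point where the last factor is nonzero. So $F''=0$.
\end{proof}

\subsection{A finite family of annuli}
Call two streamlines in $N_0$ \emph{alike} if there is an isometry between the universal covers of some invariant annular neighborhoods of them which matches the two streamlines and preserves $X$. This is an equivalence relation.

Alike streamlines have the same value of $|\varphi|$ and the same minimal speed. Suppose one of them is twisting. On corresponding nearby streamlines the two values of $\ell$ are then periods of the same nonconstant function of time, namely the speed. Their ratio is rational and continuous, hence constant. So the isometry preserves $r$, and the other streamline is twisting too.

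Take an annulus of twisting streamlines $\gamma_s$ in $M$, parameterized by $s=r$, on which the speed is bounded below. By ($*$), the number of streamlines alike to $\gamma_s$ is bounded. Choose $s_0$ for which this number is maximal, and a small open interval $J\ni s_0$. By maximality, the streamlines alike to the $\gamma_s$, $s\in J$, fill finitely many disjoint annuli $Z_1,\dots,Z_d$. In each of them $r\in J$ labels the streamlines. Put
\[
O=Z_1\cup\dots\cup Z_d,\qquad Z_1\subset M.
\]

\begin{lem}\label{closed}
We have $S\K(O)\subset\K(O)$, and $O$ meets each component of $N$. $\Box$
\end{lem}

\begin{proof}
Let $v\in\K\cap C_c^\infty(Z_i)$. By Lemma~\ref{shear} and Sard's theorem, $Sv$ vanishes almost everywhere outside the set where $r\in J$ and $dr\neq0$.

Suppose that $Sv$ does not vanish outside $O$. Then it is nonzero on a thin annulus of streamlines $Z'$, disjoint from $O$, on which $r$ is a coordinate ranging over an interval $I\subset J$. Put $Z=Z_i\cap r^{-1}(I)$. We shall show that a streamline of $Z'$ is alike to one of $Z$, which contradicts the definition of $O$. The interval $I$ will be shrunk several times.

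Choose coordinates $(r,\vartheta)$ on $Z$ and $(r,\vartheta')$ on $Z'$, with angles modulo $2\pi$, in which $X=\omega(r)\partial_\vartheta$ and $X=\omega'(r)\partial_{\vartheta'}$. Let $m,n$ be nonzero integers and $b\in C_c^\infty(I)$. By Lemma~\ref{shear}, the $m$-th Fourier coefficient of $S(b(r)e^{in\vartheta})$ on $Z'$ is $t_{mn}(r)b(r)$, where $t_{mn}$ is smooth. Commutation with the flow gives $(m\omega'-n\omega)t_{mn}=0$.

We may assume that some $t_{m_0n_0}$ has no zeros, and that $n_0>0$ since $S$ is real. Then $\omega'/\omega$ is constant. Rescale $\vartheta'$ and denote it by $\vartheta$ as well, so that $X=\omega\partial_\vartheta$ on both annuli. The frequencies on $Z'$ now form a lattice $\Lambda\subset\R$, and
\[
S(be^{in\vartheta})|_{Z'}=t_n(r)\,be^{in\vartheta},\qquad n\in\Z\setminus\{0\}.
\]
Here $t_{n_0}$ has no zeros, and we put $t_n=0$ for $n\notin\Z\cap\Lambda$.

Let $a_k(r)$ and $a'_k(r)$ be the Fourier coefficients of $|\nabla r|^2$ on $Z$ and $Z'$, taken to be zero off the respective lattices. Apply $SA=AS$ to $be^{in\vartheta}$ and compare the coefficients of $d^2b/dr^2$ at a nonzero frequency $m$. Invariant functions do not contribute at this frequency. We get
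\begin{equation}\label{toep}
t_m\,a_{m-n}=a'_{m-n}\,t_n,\qquad n\in\Z\setminus\{0\},\quad m\in\Lambda\setminus\{0\}.
\end{equation}

Since the speed is not constant on the streamlines of $Z$, we may assume that $a_k$ has no zeros for some integer $k>0$. Taking $m=n_0$, $n=n_0+k$ shows that $k\in\Lambda$ and that $a'_k$ has no zeros. Put $\zeta=a_k'/a_k$. For positive $n\in\Z\cap\Lambda$, (\ref{toep}) gives $t_{n+k}=\zeta t_n$ and $t_n=\bar\zeta t_{n+k}$. Hence $|\zeta|=1$.

By adding a function of $r$ to the angle on $Z'$ we make $\zeta=1$. Then $t_n$ is $k$-periodic on the positive integers. So, for test functions $u$ on $Z$ having only positive frequencies,
\begin{equation}\label{transl}
(Su)|_{Z'}(r,\vartheta)=\sum_{j=0}^{k-1}c_j(r)\,u(r,\vartheta+2\pi j/k)
\end{equation}
with smooth $c_j$, not all zero. After shrinking $I$ and shifting the angle on $Z'$, we may assume that $c_0$ has no zeros.

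Fix $(r_0,\vartheta_0)\in I\times\R$ and $\xi\in\R$. Take a test function $b$ on $Z$, equal to $1$ near $(r_0,\vartheta_0)$, whose support has angular width less than $2\pi/k$. Put $u_n=be^{in(\vartheta+\xi r)}$. As $n\to+\infty$, the parts of $u_n$ and $Au_n$ with nonpositive frequencies are $O(n^{-\infty})$ with all derivatives. Thus (\ref{transl}) applies to both functions up to such an error.

Evaluate $SAu_n=ASu_n$ at $(r_0,\vartheta_0)$ and compare the terms of order $n^2$. We find that the covector $d\vartheta+\xi\,dr$ has the same length in the metrics of $Z$ and $Z'$. As the point and $\xi$ are arbitrary, the two metrics coincide on $I\times\R$. This is the desired contradiction.

Finally, suppose that $N=M\sqcup M'$ and $O\subset M$. Let $u'$ be as in Theorem~\ref{rigid}. For $v\in\K(O)$ we have $\langle Su',v\rangle=\langle u',Sv\rangle=0$, so the eigenfunction $Su'$ is invariant on $Z_1$. By Lemma~\ref{affine} it equals $a+b\varphi$ there. Its eigenvalue is neither $0$ nor $\lambda$, so $a=b=0$. By unique continuation $Su'=0$ on $M$, contrary to the assumption.
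\end{proof}

\subsection{Invariant functions}
So far we have no information on the invariant functions, and they do carry nonlocal operators of our kind, such as $\langle\cdot,\varphi\rangle\varphi$. We now show that nothing worse can occur.

\begin{lem}\label{loc}
After shrinking $J$, there is a self-adjoint $S_0$, vanishing on $\mathcal F^\perp$ and commuting with $A$ and $U_t$, such that $S-S_0$ commutes with multiplication by $h(r)1_O$ for every bounded Borel function $h$. $\Box$
\end{lem}

\begin{proof}
The annuli $Z_i$ have a common universal cover $J\times\R$, on which $X=\omega(r)\partial_\vartheta$. Each $Z_i$ is its quotient by a constant shift of $\vartheta$. The functions $\varphi|_{Z_i}$ agree on the cover up to sign, and we use one of them as the transversal coordinate. Shrink $J$ so that, for some frequency $k\neq0$, the Fourier coefficient of $|\nabla\varphi|^2$ has no zeros. This frequency occurs on all the $Z_i$.

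As in the previous proof, the part of $S$ going from $Z_i$ to $Z_j$ preserves frequencies, and at frequency $k$ it is multiplication by a smooth function $t_{ji}$. Consider the operator sending $b$ to the $k$-th coefficient of $A(be^{ik\vartheta})$. It is an elliptic ordinary differential operator of second order, and it is the same on all the annuli. It commutes with $t_{ji}$, so $t_{ji}$ is constant.

Let $u=b(\varphi)\in C_c^\infty(Z_i)$. Then $Su=F(\varphi)$ on $Z_j$. The $k$-th coefficient of the identity $ASu=SAu$ reads $F''=t_{ji}b''$. So $F-t_{ji}b$ is affine in $\varphi$.

Define a bounded operator $S_1$ on $L_2(O)$ as follows. On $\K(O)$ it equals $S$. It sends an invariant function $b(\varphi)$ on $Z_i$ to the function equal to $t_{ji}b(\varphi)$ on each $Z_j$. By Lemmas~\ref{shear} and \ref{closed}, $S_1$ commutes with functions of $r$.

Put $E=S-S_1:L_2(O)\to L_2(N)$. For $u\in C_c^\infty(O)$, the function $Eu$ lies in $\bigcap_mD(A^m)$ and is affine in $\varphi$ on each $Z_j$. Therefore
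\[
AEu-EAu=S_1Au-AS_1u
\]
is affine on each $Z_j$ and compactly supported in $O$. It must vanish.

Thus $E$ kills $v$ and $Av$ for all $v\in\K\cap C_c^\infty(O)$. By Lemma~\ref{affine}, the orthogonal complement of these functions in $L_2(O)$ is spanned by the functions $1_{Z_i}$ and $\varphi1_{Z_i}$. Hence
\[
Eu=\sum_i\bigl(\langle u,1_{Z_i}\rangle\,y_i+\langle u,\varphi1_{Z_i}\rangle\,z_i\bigr),
\]
with $y_i,z_i\in E(C_c^\infty(O))$. From $AE=EA$ we get $Ay_i=0$ and $Az_i=\lambda z_i$. Being affine in $\varphi$ on each $Z_j$, the function $z_i$ is a multiple of $\varphi$ there. By unique continuation it is a multiple of $\varphi$ on each component of $N$.

Write $y_i=\alpha_{ij}$ and $z_i=\beta_{ij}\varphi$ on $Z_j$. These constants depend on $j$ only through the component containing $Z_j$. Test the self-adjointness of $S$ on functions in $Z_i$ and $Z_j$ supported over disjoint ranges of $r$, for which $S_1$ contributes nothing. This shows that $(\alpha_{ij})$ and $(\beta_{ij})$ are Hermitian. So they depend on $i$, too, only through the component.

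Consequently $E$ is the restriction to $L_2(O)$ of a self-adjoint operator $S_0$ which vanishes on $\mathcal F^\perp$ and commutes with $A$ and $U_t$. The self-adjoint operator $S-S_0$ equals $S_1$ on $L_2(O)$, and therefore also preserves $L_2(O)^\perp$. The claim follows.
\end{proof}

\section{From a family of annuli to the whole surface}\label{global}

We finish the proof of Theorem~\ref{rigid}. Put $\tilde S=S-S_0$. Let $\mathcal A$ be the algebra of real continuous functions on $N$ whose multiplication operators commute with $\tilde S$. It is uniformly closed, contains the constants, and is preserved by the flow.

Write $x\sim y$ if all functions in $\mathcal A$ agree at $x$ and $y$, and let $[x]$ be the class of $x$. The relation is closed, and the flow permutes the classes. By the Stone-Weierstrass theorem, $\mathcal A$ consists of all real continuous functions constant on the classes. We have to show that $\sim$ defines a quotient.

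\subsection{The classes are equidistant}
Let $\operatorname{dist}$ be the Riemannian distance, infinite between different components. For an open set $\Omega$ put $\Omega_t=\{\operatorname{dist}(\cdot,\Omega)<t\}$. We use the following standard consequence of finite propagation speed and Tataru's unique continuation theorem (\cite{Ta}; see \cite{KKL}): \emph{for $t>0$, the closure in $L_2(N)$ of the set of waves
\[
\int_0^t\frac{\sin((t-s)\sqrt A)}{\sqrt A}\,F(s)\,ds,\qquad F\in L_2((0,t)\times\Omega),
\]
is $L_2(\Omega_t)$.}

\begin{lem}\label{equi}
For each class $C$, the function $\operatorname{dist}(\cdot,C)$ is constant on every class. The classes of the points of $O$ are finite and contained in $O$. $\Box$
\end{lem}

\begin{proof}
By separability there is a nonnegative $a\in\mathcal A$ with zero set $C$. Let $\Omega=\{a<\eps\}$. The operator $\tilde S$ preserves $L_2(\Omega)$ and commutes with functions of $A$, so it preserves $L_2(\Omega_t)$. Being self-adjoint, it commutes with $1_{\Omega_t}$. Integrating in $t$, we get $\min(\operatorname{dist}(\cdot,\Omega),L)\in\mathcal A$ for every $L>0$. Letting $\eps\to0$ proves the first claim. We shall use it in the form
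\begin{equation}\label{lift}
\text{if }x\sim x'\text{ and }z\in N,\text{ there is }z'\sim z\text{ with }\operatorname{dist}(x',z')\leq\operatorname{dist}(x,z).
\end{equation}

Let $x\in O$. By Lemma~\ref{loc}, $[x]$ lies on the finitely many streamlines of $O$ on which $r=r(x)$. By (\ref{lift}), applied to difference quotients of $r$, the function $|\nabla r|$ is constant on $[x]$.

If $[x]$ is infinite, it has infinitely many points on one streamline. For such a point $y$, the set $\{t:\Phi_ty\sim y\}$ is a closed nondiscrete subgroup of $\R$, hence all of $\R$. Then $|\nabla r|$, and with it the speed, is constant along a twisting streamline. This is a contradiction.
\end{proof}

\subsection{Structure near a finite class}

\begin{lem}\label{chart}
Let $[x]=\{x_1,\dots,x_p\}$ be finite and contained in the interior. Suppose that there are points outside $[x]$, arbitrarily close to $x$, whose classes are finite. Then near $[x]$ the relation $\sim$ has the form required in Definition~\ref{defq}. $\Box$
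\end{lem}

\begin{proof}
Choose $\eps$ so that the balls of radius $4\eps$ about the $x_i$ are disjoint convex normal neighborhoods in the interior. Let $B_i$ be the balls of radius $\eps$. By Lemma~\ref{equi} their union is a union of classes, and equivalent points are equally far from the centers.

Let $e,e'$ be unit vectors at two of the centers, and suppose that $\exp(te)\sim\exp(te')$ for some $t\in(0,\eps)$. Let $s\in(0,\eps)$. By (\ref{lift}), some $z'\sim\exp(se)$ lies within $|s-t|$ of $\exp(te')$. Since $z'$ is at distance $s$ from the center, it equals $\exp(se')$.

So the relation on $\bigcup B_i$ is the cone over a closed equivalence relation on the union of the $p$ unit circles. We denote this relation by $\sim$ as well. Each of its classes meets every circle, by (\ref{lift}). Dividing distances by $t$ and letting $t\to0$, we see that its classes are equidistant for the angular metric. One class is finite by assumption. The others lie in level sets of the distance to it, so they are finite too.

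Let $e\sim e'$, and write rotation on the circles additively. We claim that, for a suitable orientation of the second circle,
\begin{equation}\label{circ}
e+s\sim e'+s\qquad\text{for all }s\geq0 .
\end{equation}
Take $s_0>0$ less than a quarter of the smallest gap between points of $[e]$. By equidistance, $e+s_0$ is equivalent to one of $e'\pm s_0$. Choose the orientation so that the sign is $+$. For $0<s<s_0$, some point equivalent to $e+s$ lies within $s_0-s$ of $e'+s_0$, and at distance $s$ from $[e]$. This point is $e'+s$.

Now suppose that (\ref{circ}) holds up to $s_1>0$, and put $e_1=e+s_1$, $e_1'=e'+s_1$. For small $t>0$, the point $e_1+t$ is equivalent to one of $e_1'\pm t$, and $e_1'+t$ to one of $e_1\pm t$. If both signs are $-$, then
\[
e_1+t\sim e_1'-t\sim e_1-t\sim e_1'+t .
\]
So $e_1+t\sim e_1'+t$ in every case. As the relation is closed, (\ref{circ}) follows.

Let $G_{ij}$ be the set of linear isometries $L:T_{x_i}N\to T_{x_j}N$ with $Le\sim e$ for all unit vectors $e$. These sets are finite and closed under composition and inversion. By (\ref{circ}), the relation on $\bigcup B_i$ is the union of the graphs of the diffeomorphisms $\iota_L=\exp\circ L\circ\exp^{-1}$.

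Let $z\in B_i$ be fixed by no nontrivial element of $G_{ii}$; such points are dense. For $y$ near $z$, the only point of $[y]$ near $z$ is $y$, and the only one near $\iota_Lz$ is $\iota_Ly$. Lemma~\ref{equi} gives $\operatorname{dist}(z,y)=\operatorname{dist}(\iota_Lz,\iota_Ly)$. Likewise $\Phi_tz\sim\Phi_t\iota_Lz$ gives $\Phi_t\iota_Lz=\iota_L\Phi_tz$ for small $t$. So $d\iota_L$ preserves the metric and $X$ on a dense set, and hence everywhere.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{rigid}]
Call a point \emph{good} if it satisfies the assumptions of Lemma~\ref{chart}. By that lemma the set of good points is open, and by Lemma~\ref{equi} it contains $O$. Near a good point, generic classes have $p\,|G_{11}|$ elements and no class has more. This number is therefore locally constant on the good set. Also, $|\varphi|$ is constant on the class of a good point.

Let $x$ be an interior point in the closure of a connected component of the good set. By (\ref{lift}), $[x]$ is a Hausdorff limit of classes of bounded cardinality, so it is finite. The function $|\varphi|$ is constant on it. If there is a boundary, $\varphi$ vanishes exactly there, so $[x]$ lies in the interior. Thus $x$ is good.

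Since $O$ meets each component of $N$, all interior points are good, and $\sim$ defines a quotient. If $N=M\sqcup M'$ and no class met both components, then $1_M$ would belong to $\mathcal A$. This is impossible, since $\tilde Su'=Su'$ is not zero on $M$. So one class meets both components, and by (\ref{lift}) all classes do.
\end{proof}

\section{Identification of a surface from its response}\label{ident}

\begin{thm}[identification up to coverings]\label{main}
Let $M,M'$ be surfaces, both closed or both with boundary. Consider on them two systems (\ref{sys}), with viscosities $\nu,\nu'>0$, principal modes $\varphi,\varphi'$ and second directions $f\notin\R\varphi$, $f'\notin\R\varphi'$. Assume that $\chi(M)<0$ or, more generally, that $\varphi$ is twisting.

If the responses coincide, then the interiors of $(M,g/\nu)$ and $(M',g'/\nu')$ are finite Riemannian coverings of one orbifold. The fields $u_\varphi,u_{\varphi'}$ are lifts of one field on it, and the degrees $k,k'$ of the coverings satisfy $k\nu=k'\nu'$. $\Box$
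\end{thm}

\begin{proof}
By Proposition~\ref{twist}, $\varphi$ is twisting in either case. Let $T$ be given by Proposition~\ref{inter}, and pass to the metrics $g/\nu$, $g'/\nu'$.

The operators $\nu A$, $\nu'A'$ become the Laplacians, and $\varphi,\varphi'$ have the same eigenvalue. Constant rescaling of a metric does not change the vorticity of a vector field. So $X,X'$ are still the fields associated with $\varphi,\varphi'$, and twist is preserved.

On $N=M\sqcup M'$ put
\[
S=\begin{pmatrix}0&T^*\\T&0\end{pmatrix}.
\]
This operator commutes with the spectral projections and the flow. Since $f\in H\setminus\R\varphi$, we have $P_\alpha f\neq0$ for some $\alpha\neq0,\nu\lambda$. The eigenfunction $u'=TP_\alpha f$ is nonzero, and $T^*u'\neq0$. Theorem~\ref{rigid} now provides the orbifold $Q$.

The function equal to $\varphi^2$ on $M$ and to $\varphi'^2$ on $M'$ descends to $Q$. Let $m$ be its integral over $Q$. The normalization of the modes gives $1/\nu=km$ and $1/\nu'=k'm$.
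\end{proof}

\begin{corollary}[identification up to isometry]\label{iso}
Under the assumptions of Theorem~\ref{main}, equal responses imply that $(M,g)$ and $(M',g')$ are isometric and $\nu=\nu'$ in each of the following cases:

i) both surfaces are discs, or both are spheres;

ii) both are domains in the Euclidean plane;

iii) $\varphi$ is primitive, and either $\varphi'$ is primitive or $\nu=\nu'$. $\Box$
\end{corollary}

\begin{proof}
It suffices to find an isometry of the rescaled interiors which preserves $X$. Such a map matches $\varphi^2$ with $\varphi'^2$, so the normalization forces $\nu=\nu'$. It extends to the boundaries by completion.

i) The germs of the isometries of the quotient which go from $M$ to $M'$ form an unbranched covering of both interiors. Each of its components is the graph of an isometry.

ii) One such germ is a Euclidean motion. After applying it, the rescaled domains overlap, and $\varphi=\varphi'$ on an open set. By analyticity this equality holds on a component $W$ of the intersection of the interiors. At a point of $\partial W$ one of the two functions vanishes, hence both do. By positivity, that point lies in neither interior. So $W$ coincides with both interiors.

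iii) Here $k=1$. Also $k'=1$, either by assumption or because $k\nu=k'\nu'$. Both interiors are then isometric to $Q$.
\end{proof}

\begin{example}\label{cov}
Coverings cannot be removed from Theorem~\ref{main}. Take a system on a surface $M$ with boundary, and a connected $k$-fold covering $\pi:\tilde M\to M$. Give $\tilde M$ the metric $\pi^*g/k$, the viscosity $\nu/k$ and the directions $\varphi\circ\pi$, $f\circ\pi$. Then $\varphi\circ\pi$ is the principal mode, solutions lift to solutions, and scalar products are preserved. So the response does not change.

A pair of pants has a $3$-fold covering of genus $0$ with five boundary circles, and another of genus $1$ with three. These two surfaces have the same viscosity and the same response. $\Box$
\end{example}

\begin{remark}
On closed surfaces, simplicity of $\lambda$ can be traded for more forces. Suppose that in both systems the eigenspace has an orthonormal basis $e_1=\varphi,e_2,\dots,e_m$. Force and observe the $2m$ directions $e_1,\dots,e_m,Xe_2,\dots,Xe_m,f$, where $f$ is outside the eigenspace. Let the words start from any of these directions.

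Simplicity was used only for words containing $XP_{\nu\lambda}$. The formula $XP_{\nu\lambda}=\sum_i\langle\cdot,e_i\rangle Xe_i$ expresses their products with the forced directions through those of shorter words. So Proposition~\ref{inter}, and with it Theorem~\ref{main}, remains valid. In this form the theorem applies to every metric on a closed surface of genus at least two. $\Box$
\end{remark}

\section{Solid controllability in projections}\label{solid}

Applied to a single surface, the rigidity theorem gives a controllability criterion.

\begin{thm}[coverings are the only obstruction]\label{control}
Let $\nu>0$, and let $\varphi$ be a twisting principal mode on a surface $M$. The following properties are equivalent:

i) $\varphi$ is primitive;

ii) for every $f\in H\setminus\R\varphi$, the system (\ref{sys}) is locally solidly controllable in projection on every finite-dimensional $\mathcal L\subset H$. $\Box$
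\end{thm}

\begin{proof}
Assume i), and let $S$ be the orthogonal projection onto $\mathcal R$. By Proposition~\ref{inter}, Theorem~\ref{rigid} applies with $N=M$, and its quotient is trivial. So $S-S_0$ commutes with all continuous functions compactly supported in the interior, and is a multiplication operator. It maps test functions to smooth functions and commutes with $\Delta$, so the multiplier is constant.

Thus $S$ is scalar on $\mathcal F^\perp$. It fixes a nonzero vector $P_\alpha f\in\mathcal F^\perp$, and therefore
\[
\mathcal R\supset H\cap\varphi^\perp .
\]

For $\theta\in C_c^\infty(0,t_0)$, the control $v=(\dot\theta+\nu\lambda\theta,0)$ returns the fluid to rest. The vector $V_\theta(t_0,s)\varphi$ is a positive multiple of $\varphi$. So the differential of $v\mapsto\Pi^{\mathcal L}w(t_0)$ at this control is onto as soon as
\[
W(s_1)=\{\xi\in\mathcal L\cap\varphi^\perp:\ \langle V_\theta(t_0,s)f,\xi\rangle=0\ \text{ for }s_1\leq s\leq t_0\}
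\]
is zero for some $s_1>0$.

Choose $\delta\in(0,t_0)$ such that $\langle V_\theta(t_0,s)\xi,\xi\rangle>0$ for all nonzero $\xi\in\mathcal L$, all $s\geq t_0-\delta$ and all $|\theta|\leq1$. We construct $\theta$ backwards from $t_0$. Suppose it is chosen on $[s_1,t_0]$, where $s_1>t_0-\delta$, and let $0\neq\xi\in W(s_1)$.

The vector $p=V_\theta(t_0,s_1)^*\xi$ is not orthogonal to $\xi\in\mathcal R$. Take $s_2\in(t_0-\delta,s_1)$. By Lemma~\ref{moments}, there is an arbitrarily small $\theta\in C_c^\infty(s_2,s_1)$ for which $\langle V_\theta(s_1,s)f,p\rangle$ is not identically zero on $(s_2,s_1)$. With this extension, $\dim W(s_2)<\dim W(s_1)$.

After at most $\dim\mathcal L$ steps the differential is onto. The projected end-point map is then a diffeomorphism from a small finite-dimensional ball of controls onto a neighborhood of $0$. By degree theory it covers a smaller neighborhood solidly. This proves ii).

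Conversely, suppose there is a nontrivial quotient. Choose a generic class. It has at least two points, and there is exactly one isometry of the quotient between any two of its small balls $B_i$. Take a nonzero divergence free field compactly supported in $B_1$, and transport it to the other balls. The sum equals $u_f$ for some $f\in H\setminus\R\varphi$.

Consider the surface of germs of the quotient, completed by its boundary. Each of $u_\varphi,u_f$ has the same pull-back under the two projections of this surface to $M$. By uniqueness for the NS system, so does every solution started from rest. Hence $w\circ\iota=\pm w$ on $B_1$, where $\iota:B_1\to B_2$ is the isometry of the quotient and the sign is that of its Jacobian. All attainable vorticities thus lie in a proper closed subspace of $H$, and ii) fails.
\end{proof}

\begin{remark}
If $M$ is simply connected or is a plane domain, the proof of Corollary~\ref{iso} shows that the isometries of any quotient extend to isometries of $M$. On such a surface without nontrivial isometries, every principal mode is therefore primitive. On any surface, every principal mode is primitive if no two disjoint nonempty open subsets are isometric. $\Box$
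\end{remark}

\end{document}
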